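\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath,hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Laplace universality]{Laplace universality: A Weyl law for binary hyperdimensional computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the eigenvalues $\lambda_k$ of the similarity kernel of a binary hyperdimensional computing (HDC) encoder, for data with a continuous density on a cube of fixed dimension $d$. For every encoder whose bits have finite expected perimeter, we bound the tails of the spectrum asymptotically by an explicit quantity $A$, which depends only on the data density and on the positions and normals of the surfaces where bits flip. For uniform data, the Euclidean Laplace kernel is extremal among encoders with a given flip rate. When the surfaces depend smoothly on parameters that have a density, we prove a Weyl law: $k^{1+1/d}\lambda_k$ converges, and its limit is positive exactly when $A>0$. The limit equals $A^{1+1/d}$ under an identifiability condition, which holds for every Boolean function of random half-spaces with a joint density. The same law governs the Gram matrix of $n$ hypervectors with $N$ independent bits when $k\to\infty$ and $k=o(\min(N,n))$. No symmetry or closed form of the kernel is needed. The law also applies to the expected neural tangent kernel of every finite piecewise polynomial network whose parameters have a density with finite moments.
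\end{abstract}
\maketitle

\section{Introduction}
Hyperdimensional computing (HDC) represents data by long vectors, called hypervectors, and processes them with elementary entrywise operations \cite{kanerva}. In binary HDC the entries are signs. An encoder is typically assembled from random bits by binding (entrywise products) and bundling (entrywise majorities), and a linear classifier is then trained on its output.

Such a model is a kernel method whose kernel is the expected inner product of two hypervectors \cite{thomas}. The eigenvalues of this kernel determine how many directions the encoder resolves at a given accuracy, and they are the basic input to learning curves for kernel regression. They are usually computed one encoder at a time, from a closed formula and a symmetry. For a general encoder neither is available.

\subsection{Motivation}
Our starting point is the work of Pourmand \emph{et al.} \cite{pourmand}, which builds on the correlated hypervectors of Yu \emph{et al.} \cite{yu}. They find that binding naturally produces the Laplace kernel $\exp(-\kappa\|x-y\|_1)$ and that their construction cannot produce the Gaussian kernel. They also note that a Laplace kernel appears in the theory of ReLU networks \cite{geifman,chenxu}. These observations raise a question. Is the Laplace kernel a feature of one construction, or is it forced by the use of bits?

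We answer this question at the level of the spectrum. A bit can only change by jumping, and we show that the jumps alone determine the leading asymptotics of the eigenvalues. Within a large class of encoders there are exactly two possibilities. If the normals of the flip surfaces have an absolutely continuous component, jointly with their positions, then the eigenvalues follow the power law of the Euclidean Laplace kernel. Otherwise they decay strictly faster. The axis-parallel encoder of \cite{pourmand} is of the second kind, and its spectral tails are within a logarithmic factor of the smallest possible. The gradient of a ReLU network also jumps, so the same theorem covers neural tangent kernels.

\subsection{Preliminaries and Notation}
Fix $d\ge1$, and set $\Omega=(0,1)^d$ and $\gamma=d/(d+1)$. The data have a density $p$ that is continuous on $\overline\Omega$. An \emph{encoder} is a measurable map $u:\Theta\times\Omega\to\R^m$ together with a probability law on $\Theta$. We write $u_\theta=u(\theta,\cdot)$. The encoder is \emph{binary} if $m=1$ and $u$ takes values in $\{-1,+1\}$. In that case the hypervector of $x$ is $(u_{\theta_1}(x),\ldots,u_{\theta_N}(x))$, for independent $\theta_1,\ldots,\theta_N$. Vector values are needed only for neural networks. The expected similarity and its integral operator on $L^2(p\,dx)$ are
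\[
S(x,y)=\E\, u_\theta(x)^\top u_\theta(y),\qquad Tg(x)=\int_\Omega S(x,y)g(y)p(y)\,dy .
\]
The eigenvalues of $T$ are $\lambda_1\ge\lambda_2\ge\cdots\ge0$.

For a function $w$ of bounded variation (BV), $|Dw|$ is its total variation measure and $J_w$ is its jump set. At a point of $J_w$, $\nu$ is the unit normal and $[w]$ is the difference of the one-sided limits; see \cite{afp}. We write $\Haus$ for Hausdorff measure, $d\nu$ for surface measure on $\Sph$, and $V_d$ for the volume of the unit ball of $\R^d$.

\subsection{Defining the Interface Measure}
\begin{assumption}[Finite flip rate]\label{a:bv}
Almost surely $u_\theta$ is a bounded BV function, and
\[
\E\,\|u_\theta\|_\infty\big(\|u_\theta\|_\infty+|Du_\theta|(\Omega)\big)<\infty .
\]
\end{assumption}
For a binary encoder this says that the set where a bit equals $+1$ has finite expected perimeter. The \emph{interface measure} $\mu$ on $\Omega\times\Sph$ records where, and in which direction, the jumps occur:
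\begin{equation}\label{mu}
\int G\,d\mu=\E\int_{J_{u_\theta}}|[u_\theta]|^2\,\frac{G(x,\nu)+G(x,-\nu)}2\,d\Haus(x).
\end{equation}
Let $\rho$ be the density of the absolutely continuous part of $\mu$ with respect to $dx\,d\nu$, and define
\begin{equation}\label{A}
A=\frac{1}{d\,(2\pi^2)^{\gamma}}\int_\Omega\int_{\Sph}\big(p(x)\rho(x,\nu)\big)^{\gamma}\,d\nu\,dx .
\end{equation}
This number is finite by H\"older's inequality.

\subsection{Regular Encoders}
Suppose that $\Theta$ is a countable disjoint union of open subsets of Euclidean spaces, possibly of different dimensions, and that $\theta$ has a density $q$. We call $(\theta,x)$ a \emph{regular jump point} if, on a neighborhood of it in $\Theta\times\Omega$,
\[
u=u^+\ \text{ where } f>0,\qquad u=u^-\ \text{ where } f<0,
\]
for $C^\infty$ functions $f,u^+,u^-$ such that $f=0$, $\nabla_xf\ne0$ and $u^+\ne u^-$ at $(\theta,x)$. These points form a smooth hypersurface $Z$. Null sets of $Z$ refer to the measure $d\theta\,d\Haus(x)$.

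\begin{assumption}[Regularity]\label{a:reg}
The parameter space is as above, and almost surely $(\theta,x)\in Z$ for $\Haus$-almost every $x\in J_{u_\theta}$.
\end{assumption}

The assumption allows corners, and it places no smoothness requirement on $q$. A point of $Z$ is \emph{nondegenerate} if
\begin{equation}\label{rank}
\rank\begin{pmatrix}0&\nabla_xf^\top\\ \nabla_\theta f&\partial_\theta\partial_xf\end{pmatrix}=d+1 .
\end{equation}
This is the rotational curvature condition of Phong and Stein \cite{phongstein}. Multiplying $f$ by a nonvanishing function does not change the rank. Let $Z_*$ be the open set of nondegenerate points. Define
\[
\mathcal G(\theta,x)=(x,\R\nabla_xf),\qquad \mathcal D(\theta,x)=(\theta,\R\nabla_\theta f),
\]
where $\R v$ is the line spanned by $v$. The first map records the normal of the interface. The second records how the interface at $x$ responds to a change of parameters.

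\begin{lemma}\label{l:rank}
A point of $Z$ is nondegenerate if and only if $\mathcal G$ is a submersion there, and if and only if $\nabla_\theta f\ne0$ and $\mathcal D$ is an immersion there.
\end{lemma}
\begin{proof}
If $\nabla_\theta f=0$, all three conditions fail. Otherwise we may take $f=b-\varphi(\theta',x)$, where $\theta=(\theta',b)$, and use $(\theta',x)$ as coordinates on $Z$. Each condition then says that $\nabla_x\varphi$ and the vectors $\partial_{\theta'_i}\nabla_x\varphi$ span $\R^d$.
\end{proof}

We call the encoder \emph{identifiable} if $\mathcal D$ is injective on an open set $Z_1\subset Z_*$ such that $Z_*\setminus Z_1$ is null. In words, two different points of the interface do not move in lockstep.

\subsection{Main Analytic Results}
The first result holds for every encoder with finite flip rate.

\begin{theorem}[Universal bound]\label{t:upper}
Under Assumption \ref{a:bv},
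\[
\limsup_{k\to\infty}\;k^{1/d}\sum_{j>k}\lambda_j\le d\,A^{1+1/d}.
\]
\end{theorem}

The next theorem is the central result of the paper.

\begin{theorem}[Weyl law]\label{t:weyl}
Under Assumptions \ref{a:bv} and \ref{a:reg}, there is a number $C\in[0,A]$ such that
\begin{equation}\label{weyl}
\lim_{k\to\infty}k^{1+1/d}\lambda_k=C^{1+1/d}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $C>0$ if and only if $A>0$, and this holds if and only if $p(x)q(\theta)>0$ on a subset of $Z_*$ of positive measure.
\item[(ii)] If the encoder is identifiable, then $C=A$.
\end{enumerate}
\end{theorem}

In practice one has $n$ data points and hyperdimension $N$. Let $x_1,\ldots,x_n$ have density $p$, let $\theta_1,\ldots,\theta_N$ follow the law of $\theta$, and let all be independent. Denote by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the eigenvalues of the normalized Gram matrix
\[
\Big(\frac1{Nn}\sum_{l=1}^Nu_{\theta_l}(x_i)^\top u_{\theta_l}(x_j)\Big)_{i,j=1}^n .
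\]

\begin{theorem}[Finite hyperdimension]\label{t:sample}
Suppose that Assumption \ref{a:bv} and \eqref{weyl} hold. If $k\to\infty$ and $k/\min(N,n)\to0$, then $k^{1+1/d}\hat\lambda_k\to C^{1+1/d}$ in probability.
\end{theorem}

No logarithmic oversampling is needed. For a binary encoder $\hat\lambda_k=0$ when $k>\min(N,n)$, so if $C>0$ the condition $k=o(\min(N,n))$ cannot be weakened to $k=O(\min(N,n))$. The three theorems are proved in Appendix \ref{app}.

\subsection{Interpreting the Constant}
The following calculation is only a heuristic. A jump with normal $\nu$ places Fourier energy proportional to $\tau^{-2}$ at frequency $\tau\nu$. Averaging over $\nu$ spreads this energy over a sphere of area proportional to $\tau^{d-1}$. Thus $T$ should act near position $x$ and frequency $\xi$ as multiplication by
\[
2(2\pi)^{d-1}\,p(x)\,\rho(x,\xi/|\xi|)\,|\xi|^{-d-1}.
\]
Counting one eigenvalue per phase space volume $(2\pi)^d$ gives $At^{-\gamma}$ eigenvalues above $t$.

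The heuristic ignores correlations between different parts of the interface. These can create singularities of $S$ away from the diagonal that are as strong as the one on the diagonal. Theorem \ref{t:weyl} shows that they can lower the constant, but can neither change the exponent nor destroy the limit.

\begin{remark}[Identifiability cannot be dropped]
Suppose that $p$ and all $u_\theta$ are invariant under $x_1\mapsto1-x_1$. Then $T$ has the nonzero eigenvalues of the operator on the half cube with density $2p$. Proposition \ref{p:upper} below gives $C\le2^{-1/(d+1)}A$, so $C<A$ whenever $A>0$.
\end{remark}

\begin{remark}[Affine surface area]
Suppose that $p=1$ and $\mu=dx\otimes\mu_0$, where $\mu_0$ is the surface area measure of a convex body. Then $A$ is a constant multiple of the affine surface area of that body \cite{lutwak}. The body is a ball for the Euclidean Laplace kernel and a cube for the $\ell_1$ Laplace kernel.
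\end{remark}

\section{Applications}
In \S\ref{s:bind} we treat encoders built from random projections. In \S\ref{s:laplace} we show that the two Laplace kernels lie at opposite ends of the range of binary HDC. In \S\ref{s:ntk} we turn to neural networks, and in \S\ref{s:comp} we compare with earlier work. The following criterion is used throughout.

\begin{lemma}[Dense input layer]\label{l:dense}
Let $\theta=(\theta',W,b)$ with $W\in\R^{L\times d}$ and $b\in\R^L$. Suppose that on an open set $Z_1\subset Z$ with null complement, $f$ can be chosen locally as a smooth function of $(\theta',Wx+b)$. Then $Z_1\subset Z_*$ and the encoder is identifiable.
\end{lemma}
\begin{proof}
Put $c=\nabla_bf$. Since $W^\top c=\nabla_xf\neq0$, we have $c\ne0$. Also $\nabla_Wf=cx^\top$, so $x=(\nabla_Wf)^\top c/|c|^2$ is a smooth function of the line $\R\nabla_\theta f$. Hence $\mathcal D$ has a smooth left inverse on $Z_1$, and Lemma \ref{l:rank} applies.
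\end{proof}

\subsection{Binding and Bundling}\label{s:bind}
Let $B:\{-1,+1\}^L\to\{-1,+1\}$ be any Boolean function, and consider
\begin{equation}\label{boolean}
u_\theta(x)=B\big(\sign(w_1^\top x+b_1),\ldots,\sign(w_L^\top x+b_L)\big).
\end{equation}
This covers every finite composition of bindings and bundlings of random projections. Let $I_j(x)$ be the probability that changing the $j$-th argument of $B$ changes $u_\theta(x)$.

\begin{corollary}\label{c:bool}
If $\theta=(w_j,b_j)_{j=1}^L$ has a density, then \eqref{weyl} holds with $C=A$. If the pairs $(w_j,b_j)$ are independent with densities $q_j$, then
\[
\rho(x,\nu)=2\sum_{j=1}^LI_j(x)\int_\R|r|^d\,q_j(r\nu,-r\nu^\top x)\,dr .
\]
\end{corollary}
\begin{proof}
Almost surely the $L$ hyperplanes are distinct, so almost every jump point lies on exactly one of them. There we can take $f=w_j^\top x+b_j$. Both assumptions hold, and Lemma \ref{l:dense} gives identifiability. In \eqref{mu} we have $|[u_\theta]|^2=4$, and the event defining $I_j(x)$ is independent of $(w_j,b_j)$. By the coarea formula, the $j$-th hyperplane contributes $4I_j(x)|w|q_j(w,-w^\top x)\,dw\,dx$. Pass to polar coordinates in $w$ and symmetrize.
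\end{proof}

In particular, if $B$ is not constant and the $q_j$ are positive, then $A>0$. The choice of $B$ then affects the constant in the power law but never its exponent. For binding, $I_j=1$. Thus binding $L$ independent copies of such a random projection multiplies the eigenvalues asymptotically by $L$.

\subsection{The Two Laplace Kernels}\label{s:laplace}
Let $p=1$. The \emph{flip rate} of a binary encoder is the mean slope of its similarity at the diagonal,
\[
\kappa=\lim_{\epsilon\to0}\frac1\epsilon\,\E_e\int_{\Omega\cap(\Omega-\epsilon e)}\big(1-S(x,x+\epsilon e)\big)\,dx,
\]
where $e$ is uniform on $\Sph$.

\begin{corollary}\label{c:laplace}
Let $p=1$, and let $u$ be a binary encoder satisfying Assumption \ref{a:bv}.
\begin{enumerate}
\item[(a)] We have
\[
\limsup_{k\to\infty}\;k^{1/d}\sum_{j>k}\lambda_j\le\frac{d\,V_d^{1+1/d}}{2\pi^2V_{d-1}}\,\kappa ,
\]
with equality for a binary encoder with $S(x,y)=\exp(-\kappa\|x-y\|_2)$.
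\item[(b)] Suppose also that Assumption \ref{a:reg} holds, and that $q>0$ and $\nabla_\theta f\ne0$ on a subset of $Z$ of positive measure. Then $\liminf_k k\sum_{j>k}\lambda_j>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We have $1-S(x,y)=\frac12\E|u_\theta(x)-u_\theta(y)|^2$ and $\E_e|e^\top\nu|=2V_{d-1}/(dV_d)$. By Lemma \ref{l:jump}, $\mu$ has total mass $dV_d\kappa/V_{d-1}$. Jensen's inequality gives $A\le V_d(\kappa/(2\pi^2V_{d-1}))^\gamma$, with equality when $\mu$ is a multiple of $dx\,d\nu$. Theorem \ref{t:upper} gives the bound.

For equality, bind a Poisson number of half-spaces, with $w_j$ standard Gaussian and $b_j/|w_j|$ uniform on $[-\sqrt d,\sqrt d]$. The number of hyperplanes separating $x$ and $y$ is Poisson with mean proportional to $\|x-y\|_2$, so $S$ is the Euclidean Laplace kernel. The measure $\mu$ is a multiple of $dx\,d\nu$, and the encoder is identifiable as in Corollary \ref{c:bool}. Apply Theorem \ref{t:weyl}(ii).

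Part (b) is proved in \S\ref{s:lower}.
\end{proof}

The condition in (b) only says that the interface moves with the parameters. Such an encoder can never have exponentially decaying eigenvalues, as the Gaussian kernel does for $d=1$.

The continuum version of Laplace-HDC \cite{pourmand} binds $d$ independent signs, each flipping at the points of a Poisson process in one coordinate. Its kernel is $\exp(-\kappa'\|x-y\|_1)$ for some $\kappa'>0$. All of its normals are coordinate vectors, so $A=0$ when $d\ge2$. Its operator is a $d$-fold tensor power of an operator with eigenvalues of order $j^{-2}$, which gives $\sum_{j>k}\lambda_j\asymp k^{-1}(\log k)^{2d-2}$. So the Euclidean Laplace kernel attains the upper bound (a), and the $\ell_1$ Laplace kernel attains the lower bound (b) up to logarithms.

\subsection{Neural Tangent Kernels}\label{s:ntk}
Call a function \emph{piecewise polynomial} if there is a nonzero polynomial $g$ such that the function is a polynomial on each component of $\{g\ne0\}$. A finite network $F(\theta,x)$ built from affine layers, convolutions, skip connections, ReLU units and max pooling is piecewise polynomial in $(\theta,x)$. Its expected neural tangent kernel is the similarity $S$ of the encoder $u=\nabla_\theta F$.

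\begin{corollary}\label{c:ntk}
Let $F$ be piecewise polynomial, and let $\theta$ have a density with finite moments of all orders. Then Theorem \ref{t:weyl} applies to $u=\nabla_\theta F$. If $F=F'(\theta',Wx+b)$ with $F'$ piecewise polynomial and $\theta=(\theta',W,b)$, then $C=A$, and $A>0$ unless $\int p\,d\mu=0$. In particular, $C=A>0$ for every fully connected ReLU network with biases and at least one hidden layer, provided that $q>0$.
\end{corollary}
\begin{proof}
For almost every $\theta$, the function $u_\theta$ has a bounded number of jumps on almost every axis-parallel line. Its pieces and their gradients grow polynomially in $\theta$. This gives Assumption \ref{a:bv}.

Take $g$ square-free. The set $\{g=0,\nabla g=0\}$ has codimension at least two, so for almost every $\theta$ its slice is $\Haus$-null. By Sard's theorem for the projection of the smooth part of $\{g=0\}$ to $\Theta$, for almost every $\theta$ we have $\nabla_xg\ne0$ on the rest of the slice of $\{g=0\}$. This gives Assumption \ref{a:reg} with $f=g$.

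In the dense case use $g=g'(\theta',Wx+b)$, with $g'$ a square-free polynomial for $F'$. Its singular set again has codimension at least two, because $(\theta,x)\mapsto(\theta',Wx+b)$ is a submersion. Lemma \ref{l:dense} shows that the encoder is identifiable and that $Z\setminus Z_*$ is null. Theorem \ref{t:weyl} gives the second claim.

For a fully connected network, choose $x$ with $p(x)>0$. Choose $\theta$ so that all weights are positive, one first-layer preactivation vanishes at $x$, and all other preactivations are positive. The derivative of $F$ in the bias of that unit jumps there, and also at all nearby points of the interface. Hence $\int p\,d\mu>0$.
\end{proof}

\subsection{Comparison to Other Results}\label{s:comp}
Weyl laws for integral operators go back to Widom \cite{widom}, for translation-invariant kernels, and to Birman and Solomyak \cite{bs}, for kernels with a homogeneous singularity on the diagonal. We use the latter authors' method of approximating operators with respect to their counting functions.

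An encoder defines a generalized Radon transform. For one smooth family of hypersurfaces satisfying the Bolker condition, $T$ is a pseudodifferential operator \cite{gs}, and Theorem \ref{t:weyl}(ii) is classical. When the Bolker condition fails, Fourier integral operators appear; see \cite{hu} for the geodesic X-ray transform. Theorem \ref{t:weyl} allows corners, arbitrary degeneracies and measurable densities, and the existence of the limit requires no form of the Bolker condition. We are not aware of an earlier result of this generality, or of an earlier form of Theorem \ref{t:upper}.

For infinitely wide fully connected ReLU networks on a sphere, the tangent kernel is known to behave like the Laplace kernel \cite{geifman,chenxu,bietti}. Li \emph{et al.} \cite{li} obtain the order of decay on general domains. These works rely on the kernel being, after a transformation, a function of the inner product. Corollary \ref{c:ntk} instead treats finite width, general architectures and general parameter densities, and it gives a limit. It does not cover the infinite-width limit of deep networks. Paquette \emph{et al.} \cite{paquette} study power laws for polynomial random features, where the decay is inherited from the covariance of the data.

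Several ingredients of our proofs are known. The high-frequency energy of a jump is described by Porod's law; see \cite{ah,galerne,poliakovsky}. The optimization in Proposition \ref{p:upper} parallels Lutwak's definition of affine surface area \cite{lutwak}. Wave packets were applied to Fourier integral operators by C\'ordoba and Fefferman \cite{cf}, and the role of fixed sets of positive measure is familiar from two-term spectral asymptotics \cite{sv}. Hilbert--Schmidt comparison of sampled spectra appears in \cite{kg}.

\section{Discussion}
This paper shows that the connection between binary HDC and the Laplace kernel found in \cite{pourmand} extends well beyond one construction. Under Assumptions \ref{a:bv} and \ref{a:reg}, an encoder with $A>0$ has the eigenvalue exponent of the Euclidean Laplace kernel. Quantities that depend only on the spectrum follow at once. For example, the effective dimension of kernel ridge regression satisfies
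\[
\lim_{t\to0}t^\gamma\Tr T(T+t)^{-1}=\frac{\pi\gamma}{\sin\pi\gamma}\,C .
\]
To obtain faster decay, a regular encoder must make $A$ vanish, for instance by restricting the directions in which its bits flip, as Laplace-HDC does.

The results have limits. They are asymptotic for fixed $d$ and give no rate, so we make no claim about moderate $k$ for high-dimensional images. Without identifiability we prove that $C$ exists and decide whether it is positive, but we give no closed formula. Without Assumption \ref{a:reg} we prove only the upper bound. Finally, Theorem \ref{t:sample} assumes independent bits. The permutation schemes of \cite{pourmand} reuse randomness across bits, and it would be interesting to know in which range of $k$ their Gram matrices follow the spectrum of the expected similarity.

\begin{thebibliography}{99}
\bibitem{ah} S. Agmon and L. H\"ormander, \emph{Asymptotic properties of solutions of differential equations with simple characteristics}, J. Analyse Math., 30 (1976).
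\bibitem{afp} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{bietti} A. Bietti and F. Bach, \emph{Deep equals shallow for ReLU networks in kernel regimes}, ICLR, 2021.
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak, \emph{Asymptotic behavior of the spectrum of weakly polar integral operators}, Izv. Akad. Nauk SSSR Ser. Mat., 34 (1970).
\bibitem{chenxu} L. Chen and S. Xu, \emph{Deep neural tangent kernel and Laplace kernel have the same RKHS}, ICLR, 2021.
\bibitem{cf} A. C\'ordoba and C. Fefferman, \emph{Wave packets and Fourier integral operators}, Comm. Partial Differential Equations, 3 (1978).
\bibitem{galerne} B. Galerne, \emph{Computation of the perimeter of measurable sets via their covariogram. Applications to random sets}, Image Anal. Stereol., 30 (2011).
\bibitem{geifman} A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs, and R. Basri, \emph{On the similarity between the Laplace and neural tangent kernels}, NeurIPS, 2020.
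\bibitem{gs} V. Guillemin and S. Sternberg, \emph{Geometric Asymptotics}, American Mathematical Society, 1977.
\bibitem{hu} S. Holman and G. Uhlmann, \emph{On the microlocal analysis of the geodesic X-ray transform with conjugate points}, J. Differential Geom., 108 (2018).
\bibitem{kanerva} P. Kanerva, \emph{Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors}, Cognitive Computation, 1 (2009).
\bibitem{kg} V. Koltchinskii and E. Gin\'e, \emph{Random matrix approximation of spectra of integral operators}, Bernoulli, 6 (2000).
\bibitem{li} Y. Li, Z. Yu, G. Chen, and Q. Lin, \emph{On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains}, J. Mach. Learn. Res., 25 (2024).
\bibitem{lutwak} E. Lutwak, \emph{Extended affine surface area}, Adv. Math., 85 (1991).
\bibitem{paquette} E. Paquette, K. L. Xiao, and Y. Zhu, \emph{Power-law spectrum of the random feature model}, arXiv:2603.14578, 2026.
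\bibitem{phongstein} D. H. Phong and E. M. Stein, \emph{Hilbert integrals, singular integrals, and Radon transforms I}, Acta Math., 157 (1986).
\bibitem{poliakovsky} A. Poliakovsky, \emph{Jump detection in Besov spaces via a new BBM formula. Applications to Aviles--Giga-type functionals}, Commun. Contemp. Math., 20 (2018).
\bibitem{pourmand} S. Pourmand, W. D. Whiting, A. Aghasi, and N. F. Marshall, \emph{Laplace-HDC: Understanding the geometry of binary hyperdimensional computing}, arXiv:2404.10759, 2024.
\bibitem{sv} Yu. Safarov and D. Vassiliev, \emph{The Asymptotic Distribution of Eigenvalues of Partial Differential Operators}, American Mathematical Society, 1997.
\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{thomas} A. Thomas, S. Dasgupta, and T. Rosing, \emph{A theoretical perspective on hyperdimensional computing}, J. Artificial Intelligence Res., 72 (2021).
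\bibitem{widom} H. Widom, \emph{Asymptotic behavior of the eigenvalues of certain integral equations}, Trans. Amer. Math. Soc., 109 (1963).
\bibitem{yu} T. Yu, Y. Zhang, Z. Zhang, and C. De Sa, \emph{Understanding hyperdimensional computing for parallel single-pass learning}, NeurIPS, 2022.
\end{thebibliography}

\appendix
\section{Proof of Analytic Results}\label{app}

\subsection{Two Lemmas}
For a kernel $w(\theta,x)$ let $\Phi[w]g(\theta)=\int w(\theta,x)g(x)\,dx$. The nonzero eigenvalues of $T$ are those of $\Phi^*\Phi$ for $\Phi=\Phi[\sqrt p\,u]$. The normalizations of $p$ and of the law of $\theta$ play no role in the proofs of Theorems \ref{t:upper} and \ref{t:weyl}.

Let $\cN(t;\Phi)$ be the number of eigenvalues of $\Phi^*\Phi$ above $t$, and put $\Delta(\Phi)=\limsup_{t\to0}t^\gamma\cN(t;\Phi)$. We say that $\Phi$ has \emph{Weyl constant} $C$ if $t^\gamma\cN(t;\Phi)\to C$. This is equivalent to \eqref{weyl}. We use the standard inequalities
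\begin{equation}\label{kyfan}
\begin{gathered}
\cN((s+s')^2;\Phi+\Phi')\le\cN(s^2;\Phi)+\cN(s'^2;\Phi'),\\
\cN(t;\Phi)\le\min\big(\rank\Phi,\ \|\Phi\|_{\HS}^2/t\big).
\end{gathered}
\end{equation}
For a positive trace class operator $T$, computing the traces in an eigenbasis gives
\begin{equation}\label{var}
\sum_k\min(\lambda_k,t)=\min_{0\le Q\le I}\big(t\Tr Q+\Tr T(I-Q)\big).
\end{equation}

\begin{lemma}\label{l:approx}
Suppose that $\Delta(\Phi)<\infty$, that $\Phi_l$ has Weyl constant $C_l$, and that $\Delta(\Phi-\Phi_l)\to0$. Then $C_l$ converges, and its limit is the Weyl constant of $\Phi$.
\end{lemma}
\begin{proof}
Let $\overline C$ and $\underline C$ be the upper and lower limits of $t^\gamma\cN(t;\Phi)$, and put $\Delta_l=\Delta(\Phi-\Phi_l)$. For $0<\delta<1$, \eqref{kyfan} gives
\[
\overline C\le(1-\delta)^{-2\gamma}C_l+\delta^{-2\gamma}\Delta_l,\qquad C_l\le(1-\delta)^{-2\gamma}\underline C+\delta^{-2\gamma}\Delta_l .
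\]
Let $l\to\infty$ and then $\delta\to0$.
\end{proof}

The second lemma is known \cite{galerne,poliakovsky}. We include the short proof.

\begin{lemma}\label{l:jump}
Let $U$ be $\Omega$ or $\R^d$, let $w$ be a bounded BV function on $U$, and let $y\in\R^d$. Then
\[
\frac1h\int_{U\cap(U-hy)}|w(x+hy)-w(x)|^2\,dx\longrightarrow\int_{J_w}|[w]|^2\,|y^\top\nu|\,d\Haus\qquad(h\to0^+),
\]
and the left side is at most $2\|w\|_\infty|Dw|(U)|y|$.
\end{lemma}
\begin{proof}
The bound is the $L^1$ translation estimate for BV functions. In one dimension with $y=1$, the left side equals $\iint K_h(s,s')\,Dw(ds)^\top Dw(ds')$. Here $0\le K_h\le1$, and $K_h$ tends pointwise to the indicator of the diagonal. So the limit is the sum of the squared jumps. In general, apply this on almost every line parallel to $y$, using the slicing theorem for jump sets \cite[\S3.11]{afp}. The one-dimensional bound justifies dominated convergence over the lines.
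\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}
Consider a kernel $w$ on a $\sigma$-finite parameter space. Suppose that each $w_\theta$ is a BV function on $\R^d$ supported in $\overline\Omega$, and that $\|w_\theta\|_\infty(\|w_\theta\|_\infty+|Dw_\theta|(\R^d))$ is integrable. Define $\mu_w$, $\rho_w$ and $A[w]$ by \eqref{mu} and \eqref{A} with $p=1$. Jumps on $\partial\Omega$ affect only the singular part of $\mu_w$.

\begin{proposition}\label{p:upper}
The eigenvalues $\lambda_k$ of $\Phi[w]^*\Phi[w]$ satisfy
\[
\limsup_{t\to0}\;t^{-1/(d+1)}\sum_k\min(\lambda_k,t)\le(d+1)A[w].
\]
In particular, by H\"older's inequality,
\begin{equation}\label{small}
\Delta(\Phi[w])\le(d+1)A[w]\le c_d\|\rho_w\|_{L^1}^\gamma .
\end{equation}
\end{proposition}
\begin{proof}
Take finitely many real $\chi_l\in C_c^\infty(\R^d)$ with $\sum_l\chi_l^2\le1$ everywhere and $\sum_l\chi_l^2=1$ on $\overline\Omega$. Take even functions $g_l\in C_c^\infty(\R^d)$ with $0\le g_l\le1$ and $g_l=1$ near $0$. In \eqref{var} use $t=h^{d+1}$ and
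\[
Q=\sum_l\chi_l\,g_l(-ih\nabla)\,\chi_l,\qquad\Tr Q=(2\pi h)^{-d}\sum_l\int\chi_l^2\,dx\int g_l\,d\xi .
\]
Write $g_l(\xi)=\int K_l(y)\cos(y^\top\xi)\,dy$, where $K_l$ is a Schwartz function with integral $1$. By Plancherel's theorem,
\[
\langle w_\theta,(I-Q)w_\theta\rangle=\frac12\sum_l\int K_l(y)\,\big\|(\chi_lw_\theta)(\cdot+hy)-\chi_lw_\theta\big\|_2^2\,dy .
\]
Integrate in $\theta$, and apply Lemma \ref{l:jump} with dominated convergence. Since $|s|=\frac2\pi\int_0^\infty(1-\cos s\tau)\tau^{-2}d\tau$, we get
\[
\lim_{h\to0}\frac1h\Tr\Phi[w]^*\Phi[w](I-Q)=\frac1\pi\sum_l\int\chi_l(x)^2\int_0^\infty\frac{1-g_l(\tau\nu)}{\tau^2}\,d\tau\,d\mu_w(x,\nu).
\]

Let $r(x,\nu)>0$ be continuous and even in $\nu$. Take the $\chi_l$ supported in small balls around points $x_l\in\overline\Omega$. Take $g_l=1$ where $|\xi|\le r(x_l,\xi/|\xi|)$, with $g_l=0$ outside a slight dilate of this set. Letting the radii and the excess dilation tend to zero, we find that the upper limit in the proposition is at most
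\begin{equation}\label{rbound}
\frac{1}{d(2\pi)^d}\int_\Omega\int_{\Sph}r^d\,d\nu\,dx+\frac1\pi\int\frac{d\mu_w}{r}.
\end{equation}
This bound extends to even Borel functions $r$ with values in $[1/M,M]$, by approximation almost everywhere with respect to $dx\,d\nu+\mu_w$.

Put $r=M$ on a symmetric null set carrying the singular part of $\mu_w$. Elsewhere let $r$ be $((2\pi)^d\rho_w/\pi)^{1/(d+1)}$, truncated to $[1/M,M]$. As $M\to\infty$, dominated convergence shows that \eqref{rbound} tends to
\[
\frac{d+1}{d}(2\pi^2)^{-\gamma}\iint\rho_w^\gamma=(d+1)A[w].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Choose a smooth $a>0$ with $p\le a^2\le p+\epsilon$. The singular values of $\Phi[\sqrt p\,u]$ are at most those of $\Phi[au]$. Apply Proposition \ref{p:upper} to $au$, extended by zero, and let $\epsilon\to0$. This gives
\begin{equation}\label{riesz}
\limsup_{t\to0}t^{-1/(d+1)}\sum_k\min(\lambda_k,t)\le(d+1)A .
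\end{equation}
For $t=\lambda_{k+1}$ we have $\sum_{j>k}\lambda_j=\sum_j\min(\lambda_j,t)-kt$. If $A'>A$ and $k$ is large, this is at most
\[
\max_{t\ge0}\big((d+1)A't^{1/(d+1)}-kt\big)=d\,A'^{1+1/d}k^{-1/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:weyl}}
Steps 1 to 5 prove that the limit exists and establish (ii). Step 6 proves the remaining claims.

\subsubsection*{Step 1: Reduction to finitely many smooth sheets}
By \eqref{mu}, $\mu$ is the symmetrized image under $\mathcal G$ of the measure $q|[u]|^2\,d\theta\,d\Haus$ on $Z$. By Lemma \ref{l:rank} and Sard's theorem, the image of the part on $Z\setminus Z_*$ is singular. The image of the part on $Z_*$ is absolutely continuous, because $\mathcal G$ is a submersion there. So $\rho$ comes exactly from $Z_*$. This proves the second equivalence in (i).

We now make several approximations. Each changes the operator by an error with arbitrarily small $\Delta$, and changes $A$ by an arbitrarily small amount. By Lemma \ref{l:approx} it then suffices to treat the final operator.

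First replace $\sqrt p$ by a uniformly close smooth function $a$. The error has $\Delta\le\|\sqrt p-a\|_\infty^{2\gamma}\Delta(\Phi[u])$. Next discard all but finitely many of the open sets forming $\Theta$, using \eqref{small}. After adding dummy uniform parameters and changing coordinates, $\Theta$ is a bounded open subset of a single $\R^P$ with $P\ge d$. Regularity, nondegeneracy and identifiability are preserved. Finally, using \eqref{small} again, set $q=0$ wherever $q$, $\|u_\theta\|_\infty$ or $|Du_\theta|(\Omega)$ exceeds a large constant. We are left with $w=\sqrt q\,a\,u$, extended by zero, with Lebesgue measure on $\R^P$. Its supremum and BV norms in $x$ are uniformly bounded.

Choose linear coordinates $\theta=(y,\omega,b)\in\R^{d-1}\times\R^{P-d}\times\R$. At a given point of $Z_*$, almost every choice has two properties: $\partial_bf\ne0$, and \eqref{rank} still holds when only the parameters $(y,b)$ are varied. Indeed, each property is the nonvanishing of a nonzero polynomial in the basis vectors. By Fubini's theorem, one choice has both properties on an open set $Z_2\subset Z_*$ with null complement in $Z_*$. In the identifiable case we also take $Z_2\subset Z_1$.

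Near a point of $Z_2$, the hypersurface $Z$ is a graph $b=\varphi(y,\omega,x)$ over a box. Put
\[
\eta=(y,\tau),\qquad\Psi(\eta,x)=\tau\varphi(y,\omega,x),\qquad\tau\ne0 .
\]
The second property says that $\det\partial_\eta\partial_x\Psi\ne0$. By the inverse function theorem, applied to $y\mapsto\R\nabla_x\varphi$ and to $x\mapsto(\nabla_y\varphi,\varphi)$, the following holds on a small enough box:
\begin{equation}\label{inj}
\begin{gathered}
\text{for each }\omega,\text{ the maps }\eta\mapsto\nabla_x\Psi(\eta,x)\text{ and }x\mapsto\nabla_\eta\Psi(\eta,x)\\
\text{are injective and have nonvanishing Jacobian.}
\end{gathered}
\end{equation}

Cover $Z_2$ by countably many such graphs. Remove from each the closures of its predecessors, which gives disjoint open pieces covering $Z_2$ up to a null set. On each piece $d\theta\,d\Haus=|\nabla_x\varphi_j|\,dy\,d\omega\,dx$. The jump of $w$ is square integrable for this measure. Approximate it in $L^2$ by smooth functions $a_j(y,\omega,x)$ that are compactly supported in finitely many of the pieces. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$, and set
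\[
H(s)=\tfrac12\chi(s)\sign(s),\qquad v(\theta,x)=\sum_{j}a_j(y,\omega,x)\,H\big(b-\varphi_j(y,\omega,x)\big).
\]
The jumps of $w-v$ on $Z_*$ are small in $L^2$, and its other jumps do not contribute to $\rho_{w-v}$. Hence $\|\rho_{w-v}\|_{L^1}$ and $\|\rho_w-\rho_v\|_{L^1}$ are small. By \eqref{small}, so are $\Delta(\Phi[w]-\Phi[v])$ and $|A[w]-A[v]|$.

It remains to show that $\Phi[v]$ has a Weyl constant, and that this constant is $A[v]$ in the identifiable case.

\subsubsection*{Step 2: Restriction to frequencies of order $1/h$}
The transform $\hat H(\tau)=\int H(s)e^{-i\tau s}ds$ is bounded and equals $1/(i\tau)+O(\tau^{-2})$. For $\epsilon\in\{1/2,1/3,\ldots\}$ choose an even $\beta_\epsilon\in C_c^\infty(\R\setminus\{0\})$ with $0\le\beta_\epsilon\le1$ and $\beta_\epsilon=1$ on $\epsilon\le|\tau|\le1/\epsilon$. We may assume that $\beta_\epsilon$ increases as $\epsilon$ decreases. Define $H_h$ by $\hat H_h(\tau)=\beta_\epsilon(h\tau)/(i\tau)$, and let $\Phi_h$ be the operator obtained from $\Phi[v]$ by replacing $H$ with $H_h$.

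Write $H-H_h=H^{\rm lo}+H^{\rm hi}$, where $\hat H^{\rm lo}=(1-\beta_\epsilon(h\tau))\hat H\,\mathbf 1_{|\tau|<1/h}$. For small $h$, Plancherel's theorem gives
\[
\|H^{\rm lo}\|_2^2+\|(H^{\rm lo})'\|_2^2\lesssim\epsilon/h,\qquad\|H^{\rm hi}\|_2^2\lesssim\epsilon h,
\]
with constants independent of $\epsilon$. So the kernel built from $H^{\rm hi}$ has squared $L^2$ norm $O(\epsilon h)$. The $x$-gradient of the kernel built from $H^{\rm lo}$ has squared $L^2$ norm $O(\epsilon/h)$. Replace the latter kernel by its averages in $x$ on a grid with $\lceil\epsilon^{1/4}/h\rceil$ cubes per side. The result has rank $O(\epsilon^{1/4}h^{-d})$, and by Poincar\'e's inequality the squared $L^2$ error is $O(\epsilon^{1/2}h)$. By \eqref{kyfan}, for every $\delta>0$,
\begin{equation}\label{trunc}
\limsup_{h\to0}h^d\,\cN\big(\delta^2h^{d+1};\Phi[v]-\Phi_h\big)\lesssim\epsilon^{1/4}+\epsilon^{1/2}\delta^{-2}.
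\end{equation}

Take the Fourier transform in $b$ and replace $\tau$ by $\tau/h$. This gives
\begin{equation}\label{Th}
T_h:=h^{-d-1}\Phi_h^*\Phi_h=\sum_{i,j}\int F_{i,\omega}^*F_{j,\omega}\,d\omega,
\end{equation}
where $\omega$ ranges over a bounded set and
\[
F_{j,\omega}g(\eta)=(2\pi h)^{-d/2}\int e^{-i\Psi_j(\eta,x)/h}c_j(\eta,x)g(x)\,dx,\qquad c_j=(2\pi)^{(d-1)/2}\frac{\beta_\epsilon(\tau)}{\tau}a_j .
\]
We use H\"ormander's estimate \cite[Chapter IX, \S1]{stein}: an operator of this form, with a smooth compactly supported amplitude and with $\det\partial_\eta\partial_x\Psi\ne0$ on the support, is bounded on $L^2(\R^d)$ uniformly in $h$. The bound is also uniform in $\omega$, by compactness. Thus $\sup_h\|T_h\|<\infty$ for fixed $\epsilon$.

\subsubsection*{Step 3: Wave packets}
For $z=(x_0,\xi_0)\in\R^{2d}$ define the unitary operator
\[
W_zg(x)=h^{-d/4}g\Big(\frac{x-x_0}{\sqrt h}\Big)e^{i\xi_0^\top(x-x_0)/h}.
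\]
Fix $j$ and $\omega$, and drop them from the notation. Below, $o(1)$ refers to the $L^2$ norm as $h\to0$.

\begin{lemma}\label{l:packet}
Let $g\in L^2$. If there is no $\eta_0$ with $(\eta_0,x_0)$ in the domain of $\Psi$ and $\nabla_x\Psi(\eta_0,x_0)=\xi_0$, then $FW_zg=o(1)$. Otherwise $\eta_0$ is unique, and
\[
FW_zg=e^{-i\Psi(\eta_0,x_0)/h}\,W_{(\eta_0,-\zeta_0)}\big(c(\eta_0,x_0)Mg\big)+o(1),\qquad\zeta_0=\nabla_\eta\Psi(\eta_0,x_0).
\]
Here $Mg(Y)=(2\pi)^{-d/2}\int e^{-iQ(Y,X)}g(X)\,dX$, and $Q$ is the quadratic Taylor term of $\Psi$ at $(\eta_0,x_0)$. We have $M^*M=|\det\partial_\eta\partial_x\Psi(\eta_0,x_0)|^{-1}I$. The same statement holds for $F^*$, with $\Psi$ replaced by $-\Psi$ and the variables exchanged.
\end{lemma}
\begin{proof}
By uniform boundedness we may assume that $g\in C_c^\infty$. Substitute $x=x_0+\sqrt hX$. The phase is then a constant, plus $X^\top(\xi_0-\nabla_x\Psi(\eta,x_0))/\sqrt h$, plus a function of $X$ whose derivatives are uniformly bounded on the support of $g$. Integration by parts gives, for every $R$ and small $h$,
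\begin{equation}\label{decay}
|FW_zg(\eta)|\le C_R\,h^{-d/4}\Big(1+\frac{|\nabla_x\Psi(\eta,x_0)-\xi_0|}{\sqrt h}\Big)^{-R}.
\end{equation}
The left side vanishes unless $\eta$ lies in a fixed compact set and $x_0$ is within $O(\sqrt h)$ of the $x$-support of $c$. This proves the first claim.

In the second case, \eqref{inj} and compactness give $|\nabla_x\Psi(\eta,x_0)-\xi_0|\gtrsim|\eta-\eta_0|$ on that compact set. Put $\eta=\eta_0+\sqrt hY$. Taylor's formula shows that $e^{i\Psi(\eta_0,x_0)/h}W_{(\eta_0,-\zeta_0)}^{-1}FW_zg$ converges pointwise in $Y$ to $c(\eta_0,x_0)Mg$. By \eqref{decay} the convergence is dominated in $L^2$.

Up to multiplication by unimodular functions and a linear change of variables, $M$ is the Fourier transform. This gives the formula for $M^*M$. The hypothesis \eqref{inj} is symmetric, so the argument applies to $F^*$.
\end{proof}

Apply the lemma to $F_{j,\omega}$ and then to $F_{i,\omega}^*$. If neither step gives $o(1)$, the result is a packet at a point $z'=(x_1,\xi_1)$ such that
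\[
\nabla_\eta\Psi_i(\eta_0,x_1)=\nabla_\eta\Psi_j(\eta_0,x_0).
\]
The $\tau$-component of this equation reads $\varphi_i(y_0,\omega,x_1)=\varphi_j(y_0,\omega,x_0)$. Therefore $\Psi_i(\eta_0,x_1)=\Psi_j(\eta_0,x_0)$, and the two oscillating prefactors cancel exactly. So for every $i,j,\omega,z$ there are a point $z'$ and a bounded operator $\Lambda$, possibly zero and both independent of $h$, with
\begin{equation}\label{move}
F_{i,\omega}^*F_{j,\omega}W_zg=W_{z'}\Lambda g+o(1)\qquad\text{for all }g\in L^2 .
\end{equation}
If $i=j$, we can take $z'=z$ and $\Lambda=\sigma_{j,\omega}(z)I$, where
\[
\sigma_{j,\omega}(z)=\frac{|c_j(\eta_0,x_0)|^2}{|\det\partial_\eta\partial_x\Psi_j(\eta_0,x_0)|},
\]
with the value $0$ when $\eta_0$ does not exist.

\subsubsection*{Step 4: Existence of the limit}
Fix $g\in C_c^\infty$ with $\|g\|_2=1$, and fix an integer $l\ge1$. By Plancherel's theorem,
\begin{equation}\label{trace}
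(2\pi h)^d\Tr T_h^l=\int_{\R^{2d}}\langle T_h^lW_zg,W_zg\rangle\,dz .
\end{equation}
Expand $T_h^l$ using \eqref{Th}. For fixed indices and fixed $\omega_1,\ldots,\omega_l$, iterating \eqref{move} shows that the corresponding product maps $W_zg$ to $W_{z'}g'+o(1)$ for some $z'$ and $g'$. The inner product $\langle W_{z'}g',W_zg\rangle$ equals $\langle g',g\rangle$ if $z'=z$, and tends to zero otherwise. By dominated convergence in $\omega_1,\ldots,\omega_l$, the integrand in \eqref{trace} converges for every $z$.

This integrand is nonnegative and at most a constant times $\sum_j\int\|F_{j,\omega}W_zg\|_2^2\,d\omega$. That quantity is uniformly bounded and vanishes for $x_0$ outside a bounded set. By \eqref{decay} it is $O(|\xi_0|^{-2d})$ for large $|\xi_0|$, uniformly in small $h$. Hence \eqref{trace} converges for every $l\ge1$.

The measures $h^d\sum_k\lambda_k(T_h)\delta_{\lambda_k(T_h)}$ are supported in a fixed compact interval, and all of their moments converge. So they converge weakly. Consequently there is a nonincreasing function $G_\epsilon$ on $(0,\infty)$ such that
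\[
h^d\,\cN(sh^{d+1};\Phi_h)\to G_\epsilon(s)
\]
at each of its points of continuity. Fix $s>0$ at which all of the countably many functions $G_\epsilon$ are continuous. Let $\overline C$ and $\underline C$ be the upper and lower limits of $t^\gamma\cN(t;\Phi[v])$, which are finite by \eqref{small}. For $0<\delta<\sqrt s$, \eqref{kyfan} and \eqref{trunc} give
\[
(\sqrt s+\delta)^{-2\gamma}\,\overline C-E\le G_\epsilon(s)\le(\sqrt s-\delta)^{-2\gamma}\,\underline C+E,\qquad E\lesssim\epsilon^{1/4}+\epsilon^{1/2}\delta^{-2}.
\]
Letting $\epsilon\to0$ and then $\delta\to0$ yields
\begin{equation}\label{limit}
\overline C=\underline C=s^\gamma\lim_{\epsilon\to0}G_\epsilon(s).
\end{equation}
This proves that the limit in \eqref{weyl} exists.

\subsubsection*{Step 5: The identifiable case}
For $i\ne j$, the kernel of $\int F_{i,\omega}^*F_{j,\omega}\,d\omega$ is an oscillatory integral in $(\tau,y,\omega)$ with phase
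\[
\tau\big(\varphi_i(y,\omega,x)-\varphi_j(y,\omega,x')\big)/h .
\]
At a critical point, $\varphi_i$ and $\varphi_j$ have the same value and the same gradient in $(y,\omega)$. A critical point on the support of the amplitude would therefore give two points of $Z_1$, in disjoint pieces, with the same image under $\mathcal D$. This is excluded. By nonstationary phase, these terms tend to zero in operator norm.

Hence $T_hW_zg=\sigma_\epsilon(z)W_zg+o(1)$, where $\sigma_\epsilon=\sum_j\int\sigma_{j,\omega}\,d\omega$. So \eqref{trace} tends to $\int\sigma_\epsilon^l\,dz$, and $G_\epsilon(s)=(2\pi)^{-d}|\{\sigma_\epsilon>s\}|$. As $\epsilon\to0$, the function $\sigma_\epsilon$ increases to a limit $\sigma$. For a measurable $G\ge0$, change variables first from $\xi$ to $\eta$, and then from $\tau$ to $r=\tau|\nabla_x\varphi_j|$:
\begin{align*}
\int G\sigma\,dz&=(2\pi)^{d-1}\sum_j\int G(x,\tau\nabla_x\varphi_j)\,|a_j|^2\,\frac{d\tau}{\tau^2}\,dy\,d\omega\,dx\\
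&=2(2\pi)^{d-1}\int\int_0^\infty G(x,r\nu)\,\frac{dr}{r^2}\,d\mu_v(x,\nu).
\end{align*}
Thus $\sigma(x,\xi)=2(2\pi)^{d-1}\rho_v(x,\xi/|\xi|)|\xi|^{-d-1}$ almost everywhere. In polar coordinates, $(2\pi)^{-d}|\{\sigma>s\}|=s^{-\gamma}A[v]$. By \eqref{limit} the Weyl constant of $\Phi[v]$ is $A[v]$. This proves (ii).

\subsubsection*{Step 6: The bound $C\le A$ and positivity}
Since $\sum_k\min(\lambda_k,t)=\int_0^t\cN(s;\Phi[\sqrt p\,u])\,ds$, the bound \eqref{riesz} gives $C\le A$.

Suppose that $A>0$. By Step 1, there is a point of $Z_*$ such that $pq$ has positive integral over each of its neighborhoods in $Z$. By Lemma \ref{l:rank}, this point has a product neighborhood $U\times V$ in which the jumps of $u$ lie on a single nondegenerate sheet on which $\mathcal D$ is injective. Restrict $\theta$ to $U$. Multiply $u$ by a cutoff in $C_c^\infty(V)$ with values in $[0,1]$ that is positive at the point. Neither operation increases any singular value. The resulting encoder satisfies both assumptions, is identifiable, and has a positive value of \eqref{A}. By (ii) its Weyl constant is positive, so $C>0$. \qed

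\subsection{Proof of Theorem \ref{t:sample}}
In this proof $\Phi[v]$ acts from $L^2(p\,dx)$ to $L^2(\Theta;\R^m)$, and $\hat\Phi[v]$ is the matrix $(v(\theta_l,x_i))/\sqrt{Nn}$. Let $h\to0$ with $h^{-d}=o(\min(N,n))$, and put $t=h^{d+1}$. We claim that
\begin{equation}\label{claim}
h^d\,\cN(t;\hat\Phi[u])\to C\quad\text{in probability.}
\end{equation}
Given the claim, take $h^{-d}=k/C'$ for a constant $C'>0$. With probability tending to one, $\hat\lambda_k\le(C'/k)^{1+1/d}$ if $C'>C$, and $\hat\lambda_k>(C'/k)^{1+1/d}$ if $C'<C$. The theorem follows.

\subsubsection*{A decomposition}
Fix $\epsilon\in(0,1)$, and let $B(\theta)$ be the integrable quantity in Assumption \ref{a:bv}. Let $u'$ be the average of $u$ in $x$ on a grid with $K=\lceil\epsilon^{1/d}/h\rceil$ cubes per side. Let $u''$ be its average on the finer grid with $K\lceil\epsilon^{-1-1/d}\rceil$ cubes per side. The $L^1$ Poincar\'e inequality gives
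\[
\int_\Omega|u_\theta-u_\theta''|^2\,dx\lesssim B(\theta)\,\epsilon h,\qquad\int_\Omega|u''_\theta-u'_\theta|^2\,dx\lesssim B(\theta)\,\epsilon^{-1/d}h .
\]
Choose $M_0$ with $\E B\mathbf 1_{B>M_0}\le\epsilon^{1+1/d}$, and let $\Theta_0=\{B\le M_0\}$. Let
\[
X_0=\{x:\E|u''_\theta(x)-u'_\theta(x)|^2\le M_1h\}.
\]
The complement of $X_0$ is a union of fine cubes, and its volume is $O(\epsilon^{-1/d}/M_1)$. For $M_1$ large in terms of $\epsilon$, it contains at most $\epsilon h^{-d}$ fine cubes. Write $u=v+r+w$, where
\[
v=(u''-u')\mathbf 1_{\Theta_0}\mathbf 1_{X_0},\qquad r=u'+(u''-u')\mathbf 1_{X_0^c}.
\]
Then $\Phi[r]$ and $\hat\Phi[r]$ have rank $O(\epsilon h^{-d})$, and $\E\|\hat\Phi[w]\|_{\HS}^2=\|\Phi[w]\|_{\HS}^2=O(\epsilon h)$. By \eqref{kyfan}, for $0<\delta<1$ and small $h$,
\begin{equation}\label{rw}
\cN(\delta^2t;\Phi[r+w])+\E\,\cN(\delta^2t;\hat\Phi[r+w])\lesssim\epsilon\delta^{-2}h^{-d}.
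\end{equation}
For some $M$ that depends on $\epsilon$ but not on $h$, we also have, for all $\theta$ and $x$,
\[
|v|\le M,\qquad\int_\Omega|v_\theta|^2p\,dx\le Mh,\qquad\E|v_\theta(x)|^2\le Mh .
\]

\subsubsection*{Sampling the main part}
Let $\tilde\Phi$ be obtained from $\Phi[v]$ by sampling only the parameters. Then $\tilde\Phi^*\tilde\Phi$ is an average of $N$ independent positive operators with mean $\Phi[v]^*\Phi[v]$ and trace at most $Mh$. Therefore
\[
\E\big\|\tilde\Phi^*\tilde\Phi-\Phi[v]^*\Phi[v]\big\|_{\HS}^2\le M^2h^2/N .
\]
Given the parameters, $\hat\Phi[v]\hat\Phi[v]^*$ is an average of $n$ independent rank-one matrices with mean $\tilde\Phi\tilde\Phi^*$. Therefore
\begin{align*}
\E\big\|\hat\Phi[v]\hat\Phi[v]^*-\tilde\Phi\tilde\Phi^*\big\|_{\HS}^2&\le\frac1n\,\E\int_\Omega\Big(\frac1N\sum_{l=1}^N|v_{\theta_l}(x)|^2\Big)^2p\,dx\\
&\le\frac{M^2h^2+M^3h/N}{n}.
\end{align*}
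Eventually $N\ge1/h$, so both bounds are $O(h^2/\min(N,n))=o(h^{d+2})$.

For compact self-adjoint operators $R$ and $R'$ and $s>0$, the number of eigenvalues of $R$ above $s+\delta t$ is at most the number of eigenvalues of $R'$ above $s$, plus $\|R-R'\|_{\HS}^2/(\delta t)^2$. In both comparisons above, this last term has expectation $o(h^{-d})$. Combining this with \eqref{kyfan} and \eqref{rw}, for small $\delta$ we obtain
\[
\cN((1+c\delta)t;\Phi[u])-E\le\cN(t;\hat\Phi[u])\le\cN((1-c\delta)t;\Phi[u])+E,
\]
where $c$ is an absolute constant, $E\ge0$, and $\limsup h^d\,\E E\lesssim\epsilon\delta^{-2}$. Apply Markov's inequality and \eqref{weyl}, then let $\epsilon\to0$ and $\delta\to0$. This proves \eqref{claim}. \qed

\subsection{Proof of Corollary \ref{c:laplace}(b)}\label{s:lower}
Localize as in Step 6, to a small box $U\times V$ containing a single sheet on which $\nabla_\theta f\ne0$ and $q$ has positive integral. After relabeling coordinates and shrinking the box, $\partial_{x_1}f\ne0$ throughout. It suffices to bound the tails of the localized operator $\Phi$.

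For fixed $x'=(x_2,\ldots,x_d)$, restriction to the variable $x_1$ gives a one-dimensional encoder with operator $\Phi_{x'}$. It has at most one jump for each $\theta$, and this jump is nondegenerate. So it is identifiable, and Theorem \ref{t:weyl} with $d=1$ gives it a Weyl constant $C(x')$. By Fubini's theorem and part (i), $C(x')>0$ on a set of positive measure.

We have $\Phi\Phi^*=\int_{(0,1)^{d-1}}\Phi_{x'}\Phi_{x'}^*\,dx'$, and the right side of \eqref{var} is a concave function of $T$. By Fatou's lemma,
\[
\liminf_{t\to0}t^{-1/2}\sum_j\min(\lambda_j,t)\ge2\int C(x')\,dx'>0 .
\]
Hence, for some $c>0$ and all small $t$,
\[
\sum_{j>k}\lambda_j\ge\sum_j\min(\lambda_j,t)-kt\ge c\sqrt t-kt .
\]
Taking $t=(c/2k)^2$ gives $\sum_{j>k}\lambda_j\ge c^2/(4k)$ for large $k$. \qed

\end{document}
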